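# A Short Proof of the Residual Bound for Gradient Descent with Fletcher–Reeves Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the residual bound of Hu, Lou, Wang, Yan, Yang and Ye for gradient descent with Fletcher–Reeves momentum and a fixed step size on a quadratic problem. We expand a Chebyshev polynomial in the residual polynomials of the method. The leading coefficient settles small step sizes, and the constant coefficient settles large ones. The printed statement of the bound lacks a factor of the step size and a square, both of which its original derivation requires. We prove a slightly stronger form of the corrected bound for every step size, and show by counterexamples that neither correction can be omitted.

## 1 Introduction

Nonlinear conjugate gradient methods choose their momentum adaptively, at the price of a line search in every iteration. Fletcher–Reeves gradient descent (FRGD) keeps the momentum formula of [3] and fixes the step size $\alpha>0$. Wang and Ye [10] proposed it for training neural networks, and Hu et al. [7] applied it to sparse recovery.

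The main theorem of [7] concerns the problem
$$
\min_{\mathbf x}\ g(\mathbf x)=\tfrac12\mathbf x^{\mathsf T}A\mathbf x+\mathbf x^{\mathsf T}\mathbf b,\tag{1}
$$
where $A$ is symmetric positive definite. For the iterates $\mathbf x^{(k)}$, write
$$
\mathbf r^{(k)}=\nabla g(\mathbf x^{(k)}),\qquad n_k=\|\mathbf r^{(k)}\|_2,\qquad \mathbf z^{(k)}=\mathbf r^{(k)}/n_k .
$$
Let $\kappa(\cdot)$ be the ratio of the largest to the smallest singular value. For a given $l\ge1$, set
$$
Z=[\mathbf z^{(0)},\dots,\mathbf z^{(l)}],\qquad
\rho=\max_{0\le j\le i\le l-1}\frac{n_i}{n_j},\qquad
q=\frac{\sqrt{\kappa(A)}-1}{\sqrt{\kappa(A)}+1}.
$$
The theorem says that if the columns of $Z$ are linearly independent, then
$$
\|\mathbf r^{(l)}\|_2\le 2(1+K_l)\,q^l\,\|\mathbf r^{(0)}\|_2,\qquad
K_l\le l\alpha\Big(1+\frac{l\rho^2}{2}\Big)\|A\|_2\,\kappa(Z).\tag{2}
$$

We have made two corrections in stating (2). The constant printed in [7, Theorem 1] is
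$$
K_l\le l\Big(1+\frac{l\rho}{2}\Big)\|A\|_2\,\kappa(Z).\tag{3}
$$
The factor $\alpha$ appears at the end of the proof in [7] but not in the statement. The square is lost in a Frobenius norm estimate, where entries bounded by $\rho$ are squared. It is present in the earlier version [10, Theorem 2], which defines $\rho$ through squared norms. Thus (2) is what the argument of [7] establishes. With (3) the theorem is false, even for $\alpha=1$.

We prove (2) under the same hypotheses by comparing two coefficients in one polynomial identity. The only tools are the Chebyshev polynomial and the Cauchy–Schwarz inequality. The proof also gives the first power of $\rho$ whenever $\alpha\|A\|_2\le1$ or the last step does not increase the residual.

Section 2 reviews earlier work and contains the whole proof. Section 3, which the proof does not use, shows that both corrections are necessary. Section 4 concludes.

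## 2 Minimizing a quadratic function

We recall the method and its existing analysis in Section 2.1, and prove the bound in Section 2.2.

### 2.1 Literature review

FRGD starts from $\mathbf p^{(0)}=\mathbf 0$ and $\beta^{(1)}=0$, and iterates
$$
\begin{cases}
\beta^{(k+1)}=n_k^2/n_{k-1}^2\quad(k\ge1),\\
\mathbf p^{(k+1)}=-\mathbf r^{(k)}+\beta^{(k+1)}\mathbf p^{(k)},\\
\mathbf x^{(k+1)}=\mathbf x^{(k)}+\alpha\mathbf p^{(k+1)}.
\end{cases}\tag{4}
$$
On (1) we have $\mathbf r^{(k+1)}=\mathbf r^{(k)}+\alpha A\mathbf p^{(k+1)}$, and hence
$$
\mathbf r^{(k+1)}=(I-\alpha A)\mathbf r^{(k)}+\beta^{(k+1)}\big(\mathbf r^{(k)}-\mathbf r^{(k-1)}\big),\tag{5}
$$
where the last term is absent for $k=0$.

The analysis in [7, 10], which is the only earlier one we know, follows work on inexact conjugate gradient methods [5, 9]. It writes (4) as a tridiagonal matrix relation and invokes a residual estimate of Tong and Ye [9, Theorem 3.5]. It then bounds the inverse of the tridiagonal matrix through bidiagonal factors, and ends with the Chebyshev polynomial.

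We keep only this last, classical ingredient [8]. Let $\lambda_{\min}<\lambda_{\max}$ be the extreme eigenvalues of $A$, let $C_l(\cos\omega)=\cos l\omega$, and put
$$
\psi(\lambda)=C_l\Big(\frac{\lambda_{\max}+\lambda_{\min}-2\lambda}{\lambda_{\max}-\lambda_{\min}}\Big)\Big/C_l\Big(\frac{\lambda_{\max}+\lambda_{\min}}{\lambda_{\max}-\lambda_{\min}}\Big).
$$
The numerator has all its zeros in $[\lambda_{\min},\lambda_{\max}]$ and has modulus at most $1$ there. The denominator equals $(q^l+q^{-l})/2$. Therefore
$$
\psi(\lambda)=\prod_{j=1}^l\Big(1-\frac{\lambda}{\xi_j}\Big)\ \text{ with }\ 0<\xi_j\le\|A\|_2,\qquad \|\psi(A)\|_2\le2q^l.\tag{6}
$$

Several ideas used below have precedents. Measuring a residual by its coordinates in a normalized basis is the quasi-minimal residual idea of Freund and Nachtigal [4]. Sums of inverse squared residual norms, as in (10), are familiar from the comparison of Galerkin and norm-minimizing methods [2]. The expansion of the search direction in the residuals goes back to Hestenes and Stiefel [6]. Extremal polynomials are a standard tool for estimating the conditioning of Krylov bases; see Beckermann [1].

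### 2.2 The residual bound

Let $\sigma$ be the smallest singular value of $Z$. The columns of $Z$ are unit vectors, so $1/\sigma\le\kappa(Z)$. The following theorem therefore implies (2).

**Theorem 1.** *Apply (4) to (1) with any $\alpha>0$. If $l\ge 1$ and $\mathbf z^{(0)},\dots,\mathbf z^{(l)}$ are linearly independent, then*
$$
\|\mathbf r^{(l)}\|_2\le 2\,l\alpha\Big(1+\frac{l\rho^2}{2}\Big)\frac{\|A\|_2}{\sigma}\,q^l\,\|\mathbf r^{(0)}\|_2.\tag{7}
$$

*Proof.* Put $a=\alpha\|A\|_2$ and $M=2q^ln_0/\sigma$. The claim is $n_l\le al(1+l\rho^2/2)M$. Since $\mathbf r^{(1)}$ is not parallel to $\mathbf r^{(0)}$, we have $\lambda_{\min}<\lambda_{\max}$, so $\psi$ is defined.

By (5), $\mathbf r^{(k)}=\phi_k(A)\mathbf r^{(0)}$ for a polynomial $\phi_k$ with constant term $1$ and leading term $(-\alpha\lambda)^k$. We can thus expand
$$
\psi=c_0\phi_0+\dots+c_l\phi_l .
$$
Then $\psi(A)\mathbf r^{(0)}=\sum_kc_kn_k\mathbf z^{(k)}$. This vector has norm at most $2q^ln_0$ by (6), so
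$$
\sum_{k=0}^l c_k^2n_k^2\le M^2.\tag{8}
$$

*Case $a\le1$.* Comparing leading coefficients gives $c_l=\prod_j(\alpha\xi_j)^{-1}\ge a^{-l}$. Hence (8) yields
$$
n_l\le a^lM,\tag{9}
$$
and the claim follows from $a^l\le a$.

*Case $a>1$.* Comparing constant coefficients gives $\sum_kc_k=1$. By Cauchy–Schwarz and (8),
$$
n_l=\sum_{k=0}^lc_kn_k\,\frac{n_l}{n_k}\le M\Big(\sum_{k=0}^l\frac{n_l^2}{n_k^2}\Big)^{1/2}.\tag{10}
$$
It remains to control the last step, which $\rho$ does not cover. Unrolling (4) gives $\mathbf p^{(l)}=-n_{l-1}^2\sum_{k<l}\mathbf z^{(k)}/n_k$, and so
$$
\frac{\mathbf r^{(l)}}{n_{l-1}}=(I-\alpha A)\mathbf z^{(l-1)}-\sum_{k=0}^{l-2}\frac{n_{l-1}}{n_k}\,\alpha A\mathbf z^{(k)}.
$$
Each of these $l$ terms has norm at most $a\rho$, because $\|I-\alpha A\|_2\le a$ and $\rho\ge1$. Thus $n_l/n_{l-1}\le al\rho$, and $n_l/n_k\le al\rho^2$ for $k\le l-2$. Using $al\ge1$ and $l-1\le l^2/4$, we obtain
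$$
\sum_{k=0}^l\frac{n_l^2}{n_k^2}\le a^2l^2\big(1+\rho^2+(l-1)\rho^4\big)\le a^2l^2\Big(1+\frac{l\rho^2}{2}\Big)^2 .
$$
Substituting this in (10) proves the claim. ∎

The same proof allows $\rho^2$ to be replaced by $\rho$ in (7) in two situations.

- If $\alpha\|A\|_2\le1$, then (9) removes the entire factor $l(1+l\rho^2/2)$.
- If $\alpha\|A\|_2>1$ and $n_l\le n_{l-1}$, then the sum in (10) is at most $1+l\rho^2\le l^2(1+l\rho/2)^2$. The last inequality uses $\rho=1$ when $l=1$, and $l\le l^4/4$ when $l\ge2$.

In either situation, the printed constant (3) is valid as soon as $\alpha\le1$.

The derivations of (9) and (10) use neither the size of $a$ nor the formula for $\beta^{(k+1)}$. Both inequalities hold for every $\alpha>0$ and any momentum coefficients, including the Polak–Ribière, Hestenes–Stiefel and Dai–Yuan choices discussed in [7]. Like (2), they are a posteriori estimates, since $\sigma$ depends on the run.

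## 3 Necessity of the two corrections

We show that (2) fails if the factor $\alpha$ is deleted (Section 3.1) or if $\rho^2$ is replaced by $\rho$ (Section 3.2). Each example also refutes the statement with (3).

### 3.1 The step size factor

Take $l=1$, $A=\varepsilon\,\mathrm{diag}(1,4)$, $\alpha=1/(10\varepsilon)$ and $\mathbf r^{(0)}=(1,1)^{\mathsf T}$. Then $\mathbf r^{(1)}=(0.9,0.6)^{\mathsf T}$, $\rho=1$ and $q=1/3$, and $Z$ is invertible and independent of $\varepsilon$. Without the factor $\alpha$, the bound on $K_1$ tends to $0$ with $\varepsilon$. This would force $n_1/n_0\le2/3$, whereas $n_1/n_0>0.76$.

### 3.2 The square

**Proposition 1.** *There is a run of (4) on (1), with $\alpha=1$ and $\mathbf z^{(0)},\dots,\mathbf z^{(l)}$ linearly independent, for which*
$$
n_l>2\Big(1+l\Big(1+\frac{l\rho}{2}\Big)\|A\|_2\,\kappa(Z)\Big)q^ln_0.\tag{11}
$$

*Proof.* We take $A$ close to a multiple of the identity, chosen so that the residuals grow slowly for a long time and then very fast.

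*Step 1: reduction to a scalar recursion.* For $\theta\in J=[1.28,1.31]$, define
$$
s_0=0,\qquad s_{k+1}=f(s_k),\qquad f(s)=s^2-s-\theta,
$$
and suppose that $s_1,\dots,s_l\ne0$. Put $t_k=|s_k|$, $\nu_k=t_1\cdots t_k$ and $\rho_0=\max_{0\le j\le i<l}\nu_i/\nu_j$. Let $H$ be the symmetric tridiagonal matrix, indexed by $0,\dots,l$, with $H_{kk}=\theta-t_k^2$ and $H_{k-1,k}=t_k$. Let $B$ have the same size, with ones on the two diagonals adjacent to the main diagonal and zeros elsewhere.

Run (4) with $\alpha=1$, $A=(1+\theta)I-\varepsilon B$ and $\mathbf r^{(0)}=\mathbf e_0$. For small $\varepsilon>0$, the matrix $A$ is positive definite, $q\le\varepsilon/(1+\theta-2\varepsilon)$, and $Z$ is upper triangular with nonzero diagonal. At $\varepsilon=0$, (5) gives $\mathbf r^{(k)}=s_1\cdots s_k\mathbf e_0$. Hence $n_k\to\nu_k$ and $\rho\to\rho_0$ as $\varepsilon\to0$.

With $\tau_0=0$ and $\tau_k=n_k/n_{k-1}$, equation (5) reads
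$$
\varepsilon B\mathbf z^{(k)}=\tau_k\mathbf z^{(k-1)}+(\theta-\tau_k^2)\mathbf z^{(k)}+\tau_{k+1}\mathbf z^{(k+1)}\qquad(k<l).
$$
Since $\tau_k\to t_k$, it follows that $\varepsilon^jZ^{-1}B^j\mathbf e_0\to H^j\mathbf e_0$ for $j\le l$. The matrix $V=[\mathbf e_0,B\mathbf e_0,\dots,B^l\mathbf e_0]$ is unit upper triangular, and $\varepsilon^lZ^{-1}V\to[\mathbf 0,\dots,\mathbf 0,H^l\mathbf e_0]$. Therefore $\varepsilon^l\|Z^{-1}\|_2\to\|H^l\mathbf e_0\|_2$.

Also $\|Z\|_2\le\sqrt{l+1}$. So, as $\varepsilon\to0$, the ratio of the right side of (11) to the left side has upper limit at most an absolute constant times $l^{5/2}\Delta$, where
$$
\Delta=\frac{\rho_0\,\|H^l\mathbf e_0\|_2}{(1+\theta)^l\,\nu_l}.
$$
It suffices to find pairs $(\theta,l)$ with $l\to\infty$ along which $\Delta$ is exponentially small. All implied constants below are absolute.

*Step 2: choice of $\theta$ and $l$.* We have $s_1=-\theta$ and $s_2=\theta^2$. On $J$, the function $s_3=\theta^4-\theta^2-\theta$ increases and lies in $[-0.24,-0.08]$. In
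$$
s_4+\sqrt\theta=(s_3-\sqrt\theta)(s_3+\sqrt\theta-1),
$$
the first factor is negative, while the second increases and changes sign. So $s_4+\sqrt\theta$ has a unique zero $\theta_*\in J$ and changes sign there.

The inverse branches of $f$ are $h_\pm(s)=\frac12\pm\sqrt{s+\theta+1/4}$. For $\theta\in J$, the branch $h_-$ maps $[0.5,1.3]$ into $[-1.2,-0.92]$, and $h_+$ maps the second interval into the first. On these intervals $|h_\pm'|<0.9$, and $h_\mp(\pm\sqrt\theta)=\mp\sqrt\theta$. Starting from $u_0=1/2$, apply $h_-,h_+,h_-,\dots$ in turn. This gives continuous functions $u_j$ of $\theta$ with
$$
0.5\le|u_j|\le1.3,\qquad |u_j-(-1)^j\sqrt\theta|\le0.9^j.
$$
By the intermediate value theorem, the equation $s_4=u_{m-4}$ has a solution $\theta_m\in J$ for every large odd $m$, and $\theta_m\to\theta_*$. For $\theta=\theta_m$ we have $s_k=u_{m-k}$ when $4\le k\le m$. In particular $s_m=1/2$ and $s_{m+1}=-\theta-1/4$. Consequently
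$$
\nu_k\asymp\theta^{k/2}\quad(k\le m),\qquad 0<t_k\le\theta^2\quad(1\le k\le m+1).\tag{12}
$$

The later terms are $s_{m+d}=v_d(\theta)$, where $v_d$ is the $d$-th iterate of $1/2$ under $f$. On $J$ we have $v_2=\theta^2+\theta/2+5/16>2.59$, and
$$
s<0.4s^2\le f(s)\le s^2\qquad(s\ge2.59).
$$
Thus, for $d\ge2$, the sequence $v_d$ increases, $2^{-d}\log(0.4v_d)$ is positive and increases, and $2^{-d}\log v_d$ decreases. The last two sequences converge uniformly on $J$ to a continuous function $G>0$, and $v_d\asymp\exp(2^dG(\theta))$.

For large $d$, choose an odd $m=2^dG(\theta_*)/\log1.6+O(1)$, and set $\theta=\theta_m$ and $l=m+d$. Then $d=O(\log l)$. Combining (12) with the estimate for $v_d$ gives
$$
t_l=1.6^{\,l}e^{o(l)},\qquad \nu_{l-1}=(1.6\sqrt\theta)^le^{o(l)},\qquad \rho_0=O(\nu_{l-1}).\tag{13}
$$

*Step 3: estimate of $\Delta$.* Consider walks of length $l$ on $\{0,\dots,l\}$ that start at $0$ and have steps in $\{-1,0,1\}$. Weight each walk by the product of the moduli of the corresponding entries of $H$. The total weight is an upper bound for $\|H^l\mathbf e_0\|_2$. Note that $H_{kk}=-(s_k+s_{k+1})$.

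For $k\le m$, (12) gives $|H_{kk}|\le\max(\theta,\theta^4-\theta)\le\theta^2$. The absolute sum of column $k$ is then
$$
|s_k|+|s_{k+1}|+|s_k+s_{k+1}|=2\max\big(|s_k|,|s_{k+1}|,|s_k+s_{k+1}|\big)\le2\theta^2 .
$$
So the walks that stay in $\{0,\dots,m\}$ have total weight at most $(2\theta^2)^l$.

Now take a walk whose highest point is $i>m$. The steps that first reach $1,\dots,i$ contribute $\nu_i$, and each of the other $l-i$ steps contributes at most $2t_{i+1}$. Since $t_k$ increases for $k>m$, the weight is at most $2^d\nu_l$. Such a walk has fewer than $d$ steps that are not upward, so there are at most $(2l)^d$ of these walks. Hence
$$
\|H^l\mathbf e_0\|_2\le(2\theta^2)^l+(4l)^d\nu_l .
$$
On $J$ we have $2\theta^2/(1+\theta)<1.5$ and $\sqrt\theta/(1+\theta)\le1/2$. Together with (13) and $(4l)^d=e^{o(l)}$, this gives
$$
\Delta\le e^{o(l)}\big((1.5/1.6)^l+0.8^{\,l}\big).
$$
Taking $d$ large and then $\varepsilon$ small proves (11). ∎

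## 4 Conclusion

We derived the residual bound for FRGD from the leading and constant coefficients of one polynomial expansion. This replaces the Tong–Ye estimate and the matrix factorizations of the earlier proof, and it gives a smaller constant for every step size. For $\alpha\le1/\|A\|_2$, the resulting bound does not involve $\rho$ and holds for any momentum rule. The two counterexamples show that the general statement needs both the factor $\alpha$ and the square on $\rho$.

## References

1. Beckermann, B.: The condition number of real Vandermonde, Krylov and positive definite Hankel matrices. Numer. Math. **85**, 553–577 (2000)
2. Cullum, J., Greenbaum, A.: Relations between Galerkin and norm-minimizing iterative methods for solving linear systems. SIAM J. Matrix Anal. Appl. **17**(2) (1996)
3. Fletcher, R., Reeves, C.M.: Function minimization by conjugate gradients. Comput. J. **7**(2), 149–154 (1964)
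4. Freund, R.W., Nachtigal, N.M.: QMR: a quasi-minimal residual method for non-Hermitian linear systems. Numer. Math. **60**, 315–339 (1991)
5. Golub, G.H., Ye, Q.: Inexact preconditioned conjugate gradient method with inner-outer iteration. SIAM J. Sci. Comput. **21**(4), 1305–1320 (1999)
6. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. **49**, 409–436 (1952)
7. Hu, M., Lou, Y., Wang, B., Yan, M., Yang, X., Ye, Q.: Accelerated sparse recovery via gradient descent with nonlinear conjugate gradient momentum. arXiv:2208.12183 (2022)
8. Saad, Y.: Iterative Methods for Sparse Linear Systems, 2nd edn. SIAM (2003)
9. Tong, C., Ye, Q.: Analysis of the finite precision bi-conjugate gradient algorithm for nonsymmetric linear systems. Math. Comp. **69**(232), 1559–1575 (2000)
10. Wang, B., Ye, Q.: Stochastic gradient descent with nonlinear conjugate gradient-style adaptive momentum. arXiv:2012.02188 (2020)
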